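# Constant-Round Estimation with Nearly Linear Communication for Non-randomly Distributed and Missing Data

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

When an i.i.d. sample is stored non-randomly, existing estimators reach pooled efficiency in a fixed number of rounds by transmitting Hessian matrices or a pilot sample. In dimension $p$, either costs at least of order $p^2$ numbers. We show that neither is needed. Suppose that quadratic forms of the covariates concentrate and that the average local sample size is at least $p^{1+\alpha}$. Then a pooled Newton system on $N$ records can be solved in $O(\log N/\log p)$ rounds, with a number of bits per machine that is linear in $p$ up to logarithmic factors. The number of rounds is therefore constant when $N$ is polynomial in $p$. It does not depend on the condition number or the number of machines, and the storage layout may be chosen after seeing all the data. We apply the method to inverse probability weighted (IPW) linear and logistic regression. For least squares, a lower bound for arbitrary protocols with subquadratic total communication shows that the order $\log N/\log p$ is optimal.

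**KEYWORDS:** Coding with side information; Distributed algorithm; Inverse probability weighting; Non-randomly distributed; Round complexity

## 1. Introduction

Distributed statistical inference seeks the accuracy of a pooled analysis when $N$ records are held by $K$ machines. One-shot methods combine local estimates (Zhang, Wainwright, and Duchi 2012). Multi-round methods combine the global gradient with local curvature (Shamir, Srebro, and Zhang 2014; Jordan, Lee, and Yang 2019; Fan, Guo, and Wang 2023), and Shi et al. (2021) adapted them to missing data. With large local samples, these methods need only a few rounds and $O(p)$ numbers per machine. They rely on random storage, which makes a local Hessian close to the global one.

Records are often stored by time, place or the value of a variable. For such layouts, Wang et al. (2021) proposed a pilot sample followed by a one-step update, and Pan et al. (2022) treated quantile regression. Liu et al. (2026) incorporated missing values and gave two three-round methods. Their CPOU1 method transmits every local Hessian. Their CPOU2 method uses the Hessian of a pilot sample, which needs at least $p$ raw records to be invertible. Both therefore transmit at least of order $p^2$ numbers in total.

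Worst-case theory suggests that some such price must be paid. General linear systems require of order $p^2$ bits (Vempala, Wang, and Woodruff 2020). For unrelated local losses, a broad class of vector-passing methods needs a number of rounds that grows like the square root of the condition number (Arjevani and Shamir 2015). For i.i.d. vectors, Wang (2018) and Liu, Wang, and Balzano (2026) bound the extreme eigenvalues of the covariance matrices of all large subsets. Such bounds necessarily deteriorate as the subset fraction decreases.

To our knowledge, no published method achieves both a constant number of rounds and nearly linear communication under arbitrary storage. We give one, in three steps. First, we show that storage, missingness and weighting together change a standardized Hessian only by a matrix of logarithmic Frobenius norm, apart from a term of small spectral norm. Second, machines use this similarity as side information to exchange polynomially many noisy probe vectors at about the cost of one vector. Third, the probes allow a long iterative solve to be simulated without further interaction. We also prove a matching lower bound on the number of rounds.

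The construction draws on several known ideas. Coding with side information goes back to Wyner and Ziv (1976). Related uses include the sampling protocol of Braverman and Rao (2014) and the lattice quantizers of Davies et al. (2021). Our rounding is a dithered form of the nearest-plane rule of Babai (1986); the added difficulty is that sender and receiver do not share a metric. A preliminary step is a form of Nyström preconditioning (Frangella, Tropp, and Udell 2023). Chains of independent sketches appear in Braverman et al. (2018), and unbiased Neumann series in Agarwal, Bullins, and Hazan (2017). The lower bound follows the pattern of pointer chasing (Nisan and Wigderson 1993), with the alternating chain of Arjevani and Shamir (2015).

Section 2 states the problem and Section 3 describes the methods. Section 4 gives the theoretical results and Section 5 concludes. All proofs are in the Supplementary Material that follows.

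## 2. Problem Setup

Let $(x_i,y_i,W_i,\delta_i)$, $i\le N$, be i.i.d. records with $x_i\in\mathbb R^p$. The vector $W_i\in\mathbb R^d$, $d\le p$, is always observed, and $\delta_i=1$ indicates that $(x_i,y_i)$ is fully observed. Let $\pi(W;\gamma)$ be a logistic propensity model. Write $G(\gamma)$ for its average negative log-likelihood and $\hat\gamma$ for the minimizer of $G$. For a fixed $\eta>0$, put

$$f(\theta,\gamma)=\frac1N\sum_{i=1}^N w_i(\gamma)\,\phi(y_i,x_i^\top\theta),\qquad w_i(\gamma)=\delta_i\min\{1,\eta/\pi(W_i;\gamma)\}.$$

Here $\phi(y,u)$ is the squared loss $(y-u)^2/2$ or the logistic loss $\log(1+e^u)-yu$. When $\pi\ge\eta$, as Liu et al. (2026) assume, $f$ is $\eta$ times the usual IPW loss. The global estimator is $\hat\theta=\arg\min_\theta f(\theta,\hat\gamma)$. If nothing is missing, we take $w_i=1$.

A *layout* is any partition $\mathcal S_1,\dots,\mathcal S_K$ of the records. It may be unbalanced and may depend on all the data, including the unobserved values. In one *round*, machines simultaneously send bit strings that depend on their own data, earlier messages and public random numbers. Local arithmetic is exact. The estimate is announced in the last round.

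Every Newton step for $f$ has the form

$$\text{solve } H_wu=g,\qquad H_w=\frac1N\sum_{i=1}^N w_ix_ix_i^\top,\quad w\in[0,1]^N, \tag{1}$$

where each machine knows its own weights and observes $x_i$ whenever $w_i>0$. The same is true for $G$, with $W_i$ in place of $x_i$.

Write $\Sigma=\mathbb E xx^\top$, $\Sigma_W=\mathbb E WW^\top$, $\xi=\Sigma^{-1/2}x$ and $\|u\|_A^2=u^\top Au$. The Euclidean, spectral and Frobenius norms are $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$. The eigenvalues of $\Sigma$ and $\Sigma_W$ lie in a known interval $[1/\kappa,\kappa]$, and we set
$$\ell=\log(N\kappa).$$
The letters $C,c$ denote positive constants that depend only on the fixed constants in the assumptions.

## 3. Proposed Methods

### 3.1. The Coded Transmission Algorithm

A sender holds $V\in\mathbb R^{p\times n}$ and a lower triangular matrix $P$. A receiver holds a guess $V_0$ of $V$ and a lower triangular matrix $Q$. Both diagonals are positive, and each $P_{ii}$ has an $O(\ell)$-bit description. Upper triangular matrices are handled by reversing the row order.

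The aim is for both parties to know *exactly* the same matrix $V'=V+PU$, where $U$ is uniform noise. Put $T=Q^{-1}P$, let $T_{\rm d}$ be its diagonal part, and define

$$\Delta=T_{\rm d}^{-1}\{Q^{-1}(V-V_0)+(T-T_{\rm d})U\},\qquad\text{so that}\quad T_{\rm d}^{-1}Q^{-1}(V'-V_0)=U+\Delta. \tag{2}$$

When $\Delta$ is small, the receiver can predict most entries of $V'$, and only its mistakes need to be corrected.

**Algorithm 1.** $\mathrm{Send}(V,P;V_0,Q)$.

*Preparation.* Draw public independent uniform variables $\zeta_{il}$ on $[0,1]$. For $i=1,\dots,p$ in turn, the sender chooses $U_{il}\in[-\frac12,\frac12)$ so that $X_{il}=(V+PU)_{il}/P_{ii}-\zeta_{il}$ is an integer.

*Round 1.* The sender transmits the diagonal of $P$. For each of $C\ell$ public random sign vectors $e\in\{\pm1\}^n$, it transmits the integer vector $Xe$, and $Ue$ rounded entrywise to within $1/n$.

*Round 2.* Using (2), the receiver computes each $\Delta e$ to within $1/n$. Let $\hat\Delta_i$ be twice the largest computed value of $|(\Delta e)_i|$, plus $2/n$. The receiver returns the integers $\nu_i=\min\{n,\lceil 2\sqrt n\,\hat\Delta_i+C\ell\rceil\}$.

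*Round 3.* For each $i$, the sender transmits the power sums $\sum_lX_{il}\,l^a$, $0\le a<2\nu_i$, modulo a prime of $C\ell$ bits. The receiver recovers the rows of $X$ in order, as described in Lemma 1.

### 3.2. The Coded-Probe Newton Algorithm

For the exponent $\alpha$ of Assumption 2 below, set
$$s=\lfloor p^{\alpha/20}\rfloor,\quad j=s^{10},\quad \tau_a=s^{-a},\quad t=\min\{a\ge0:\tau_a^2p\le j\},\quad \vartheta=16^{-t}/30 .$$
Then $1\le t\le C$. Let $r$ and $J$ be integers that are sufficiently large constant multiples of $\ell^2$, and let $n=Js$.

Each machine reports $m_k=\lfloor\sum_{i\in\mathcal S_k}w_i\rfloor$ and is called *active* if $m_k\ge pj$. One active machine, labelled 1, serves as the central machine. With all sums over $k$ restricted to active machines, put
$$H_k=\frac1{m_k}\sum_{i\in\mathcal S_k}w_ix_ix_i^\top+\frac{I}{N\kappa},\qquad \bar w=\frac1N\sum_km_k,\qquad q_k=\frac{m_k}{N\bar w},\qquad H=\sum_kq_kH_k .$$

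The center can multiply a vector by $H$ or $H_w$ in two rounds, by broadcasting it and collecting the local products. These *explicit* products use floating-point numbers of $C\ell$ bits. A *factor* of a positive definite matrix means its Cholesky factor, with the columns rescaled by numbers in $[1,1+1/p]$ so that each diagonal entry has $O(\ell)$ bits.

The center first builds a factor $L$ for which $E=I-L^{-1}HL^{-\top}$ is a contraction. Since $H^{-1}=L^{-\top}(I-E)^{-1}L^{-1}$, it remains to sum a Neumann series, which would ordinarily cost two rounds per term. However, $E^{t+1}$ has small Frobenius norm. Independent sketches of dimension $s$ can therefore be inserted between its successive powers, and the resulting $s\times s$ matrices can all be collected at once.

**Algorithm 2.** The coded-probe Newton (CPN) algorithm for (1), with accuracy $\varepsilon$.

*Step 1: Repair the central Hessian.* The center draws a standard Gaussian $p\times r$ matrix $\mathcal G$. By explicit products it computes
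$$V=(H_1^{-1}H-I)^tH_1^{-1/2}\mathcal G,\qquad M=H_1+HV(5r\vartheta I+V^\top HV)^{-1}V^\top H,$$
symmetrizing $M$ after rounding. Let $L$ be a factor of $M$. Each active machine computes a factor $L_k$ of $H_k$.

Set $u=0$. Repeat Steps 2 and 3, with fresh randomness, $\lceil C\log(1/\varepsilon)/\log p\rceil$ times.

*Step 2: Exchange $n$ coded probes.* When the center is the sender, it uses the same $\zeta$ for all receivers, so they all obtain the same matrix.

1. The center runs $\mathrm{Send}(0,L^{-\top};0,L_k^{-\top})$. Write the result as $L^{-\top}Z^0$.
2. For $a=1,\dots,t$:
   - Each active machine runs $\mathrm{Send}(H_kL^{-\top}Z^{a-1},\tau_{a+2}L_k;\,LZ^{a-1},\tau_{a+2}L)$, with result $V_k'$. The center sets $Y^a=Z^{a-1}-L^{-1}\sum_kq_kV_k'$.
   - The center runs $\mathrm{Send}(L^{-\top}Y^a,\tau_aL^{-\top};\,0,\tau_aL_k^{-\top})$. Write the result as $L^{-\top}Z^a$.
3. Split $Z^0$ and $Z^t$ into blocks $Z^0_b,Z^t_b$ of $s$ columns, $b\le J$. For $b<J$, each active machine sends $(L^{-\top}Z^0_{b+1})^\top H_k(L^{-\top}Z^t_b)$ with $CJ\ell$ bits per entry. From these the center obtains $\mathcal C_b=(Z^0_{b+1})^\top EZ^t_b$.

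*Step 3: Update.* The center computes $v=\bar w^{-1}L^{-1}(g-H_wu)$ and then, locally,
$$c_1=\tfrac{12}{s}(Z_1^0)^\top v,\qquad c_{b+1}=\tfrac{12}{s}\,\mathcal C_bc_b .$$
With $t+1$ further explicit products it sets
$$u\leftarrow u+L^{-\top}(I+E+\dots+E^t)\Big(v+E\sum_{b=1}^JZ^t_bc_b\Big).$$

## 4. Theoretical Results

**Assumption 1 (Concentration of quadratic forms).** There is a constant $\sigma$ such that, for every matrix $B$ with $\|B\|_F=1$,
$$\mathbb E\exp\{|\xi^\top B\xi-\operatorname{tr}B|/\sigma\}\le2 .$$
The same holds for $\Sigma_W^{-1/2}W$.

**Assumption 2 (Sample sizes).** We have $p\to\infty$, $\ell=p^{o(1)}$, and $N/K\ge p^{1+\alpha}$ for a constant $\alpha\in(0,1]$.

**Assumption 3 (Local convexity).** There are constants $D,\mu>0$ such that, with probability tending to one, the pooled estimators exist and
$$\|\hat\gamma\|_{\Sigma_W}\le D,\quad \|\hat\theta\|_\Sigma\le D,\quad \nabla^2G(\hat\gamma)\succeq\mu\Sigma_W,\quad\nabla_\theta^2f(\hat\theta,\hat\gamma)\succeq\mu\Sigma,\quad \frac1N\sum_i\delta_iy_i^2\le D^2 .$$

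By the Hanson–Wright inequality (Rudelson and Vershynin 2013), Assumption 1 holds for nondegenerate linear images of independent standardized sub-Gaussian variables, which may be discrete. An intercept and arbitrary means may be added. Assumption 3 concerns only the pooled problem. No assumption restricts the layout. Statements made under Assumption 2 hold for all sufficiently large $p$.

Let $\|A\|_{(j)}$ be the Euclidean norm of the $j$ largest singular values of $A$.

**Theorem 1.** *Under Assumption 1, the following holds with probability at least $1-e^{-p}$. For all positive integers $j\le p$ and $m$ with $pj\le m\le N$, and all $w\in[0,1]^N$ with $\sum_iw_i\ge m$,*
$$\left\|\frac{\sum_iw_i\xi_i\xi_i^\top}{\sum_iw_i}-I\right\|_{(j)}\le C\log\frac{eN}{m}.$$

A local Hessian may thus be very inaccurate, or even singular, but only in a few directions. Because the bound is uniform in $w$, it covers storage, missingness, estimated propensities and Newton weights together.

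**Theorem 2.** *Suppose that Assumptions 1 and 2 hold, and fix $\mu>0$. On the event in Theorem 1, take any layout, any $w\in[0,1]^N$ with $H_w\succeq\mu\Sigma$, any $g$ known to the center, and any $\varepsilon\in[N^{-4},1/p]$. With probability at least $1-\varepsilon$ over its own randomness, the CPN algorithm returns $u$ with*
$$\|u-H_w^{-1}g\|_\Sigma\le\varepsilon\,\|H_w^{-1}g\|_\Sigma .$$
*It uses at most $C\log(1/\varepsilon)/\log p$ rounds and polynomially many arithmetic operations. Each machine exchanges at most $Cp\ell^3$ bits with the center.*

The global Newton step of CPOU1 can therefore be carried out without transmitting Hessians. The next result also removes the pilot sample.

**Theorem 3.** *Under Assumptions 1–3, there is a protocol with at most $Cp\ell^4$ bits per machine such that, under any storage rule,*
$$\|\tilde\theta-\hat\theta\|_\Sigma\le1/N$$
*with probability tending to one. It uses at most $C(\log N/\log p+\log\log p)$ rounds.*

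*The bound improves to $C\log N/\log p$ if $d$ is bounded or nothing is missing, and in addition one of the following holds.*

*(a) The loss is the squared loss.*

*(b) The loss is logistic, the first covariate is an intercept, and with probability tending to one $\|\hat\theta-ae_1-b\hat\theta_{LS}\|_\Sigma\le p^{-\alpha/4}$ for some $a$ and some $|b|\le D$. Here $\hat\theta_{LS}$ is the pooled IPW least squares fit.*

Every $\sqrt N$ limit law for a standardized contrast of $\hat\theta$ consequently holds for $\tilde\theta$ as well.

For Gaussian covariates and a correct propensity model with $\pi\ge\eta$, Stein's identity makes the population version of the distance in (b) exactly zero (Brillinger 1983). Condition (b) then holds, for a suitable $D$, whenever the two pooled fits converge at the usual rate $\sqrt{p/N}$.

For the lower bound, every message may be seen by every machine. A protocol *uses $B$ bits* if, given the public randomness, its transcript takes at most $2^B$ values. Let $\theta^*=\Sigma^{-1}\mathbb E xy$.

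**Theorem 4.** *Let $K\ge2$, $R\ge1$ and $1\le B\le p^2/(51R^2)^2$. For every $N$ and every protocol with $R$ rounds and $B$ bits, there are a law without missing values and a randomized storage rule such that*
$$\mathbb P\left\{\|\tilde\theta-\theta^*\|_\Sigma\ge\tfrac16(4p)^{-(R+1)/2}\right\}\ge\tfrac23 .$$
*The law satisfies Assumption 1 with an absolute constant $\sigma$, and has $\kappa=2$ and $\mathbb Ey^2\le1$.*

**Corollary 1.** *Consider least squares without missing values under Assumptions 1–3, with $\sigma,D,1/\mu,\kappa$ at least suitable absolute constants. Let $2\le K\le p^{1-\alpha}$ and allow $CKp\ell^4$ bits in total. The least number of rounds needed to come within $\sqrt{p/N}$ of $\hat\theta$ with probability $0.9$, over all such laws and storage rules, is of exact order $\log N/\log p$.*

## 5. Conclusion

For the designs considered here, non-random storage requires neither Hessian transmission nor a pilot sample. When $N$ is polynomial in $p$, a pooled Newton system can be solved in a constant number of rounds with nearly linear communication. With subquadratic total communication, that constant must grow in proportion to the degree of the polynomial.

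The results are asymptotic. We have not optimized the exponents or studied finite-sample performance. We do not know whether the term $\log\log p$ is needed for general logistic models. The lower bound concerns the best linear predictor, and its laws do not follow a correctly specified linear model. Finally, the protocol forwards no records, but we claim no formal privacy guarantee.

## Supplementary Material

An event has *overwhelming probability* if it fails with probability at most $e^{-C'\ell}$, where $C'$ can be made arbitrarily large by enlarging the constants of the algorithm. We may intersect $N^{O(1)}$ such events. By Assumption 2, every fixed power of $\ell$ is $s^{o(1)}$.

### S.1. Proof of Theorem 1

For a given $m$, it suffices to treat $j=\min\{p,\lfloor m/p\rfloor\}$. We have $\|A\|_{(j)}=\sup\operatorname{tr}(B^\top A)$, where the supremum is over matrices $B$ of rank at most $j$ with $\|B\|_F=1$. This set has a $1/3$-net of size at most $27^{(2p+1)j}\le e^{10m}$ (Candès and Plan 2011, Lemma 3.1). The difference of two of its members splits into two orthogonal matrices of rank at most $j$. Hence the supremum is at most $(1-\sqrt2/3)^{-1}\le2$ times the maximum over the net.

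Fix a set $S$ of $m$ indices and a point $B$ of the net. By Bernstein's inequality,
$$\mathbb P\Big\{\frac1m\sum_{i\in S}(\xi_i^\top B\xi_i-\operatorname{tr}B)>z\Big\}\le e^{-cmz}\qquad(z\ge\sigma).$$
There are at most $(eN/m)^m$ such sets. With $z=C\log(eN/m)$, the claim therefore holds for all their indicator vectors, except with probability $e^{-2m}$. These probabilities sum over $m\ge p$ to at most $e^{-p}$.

For general $w$, the probability vector $w/\sum_iw_i$ has entries at most $1/m$. It is thus a convex combination of uniform distributions on sets of size $m$, and the claim follows by convexity. ∎

We record a consequence. Let $v\in[0,1]^N$ have mean $\bar v$. Increase its entries until their sum is $m=\max\{p,\lceil N\bar v\rceil\}$, and apply Theorem 1 with $j=1$. Since $z\log(e/z)\le2\sqrt z$ on $(0,1]$,

$$H_v\preceq C(\bar v+p/N)^{1/2}\,\Sigma\qquad\text{for all }v\in[0,1]^N. \tag{3}$$

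### S.2. Coded Transmission

**Lemma 1.** *In Algorithm 1, suppose that $n\le p$ and $|X_{il}|\le e^{C\ell}$. The entries of $U$ are independent, uniform on $[-\frac12,\frac12)$, and independent of the inputs. With overwhelming probability, the receiver recovers $V'$ exactly and the number of bits is at most*
$$Cp\ell^2+C\ell^2\sum_{i=1}^p\min\{n,\sqrt n\,|\Delta_i|\}, \tag{4}$$
*where $\Delta_i$ is row $i$ of $\Delta$.*

*Proof.* Given the inputs and the earlier rows, $U_{il}$ is a shift of $\zeta_{il}$ modulo one. This proves the first claim.

For a random sign vector $e$, the Paley–Zygmund inequality gives $\mathbb P\{|(\Delta e)_i|\ge|\Delta_i|/2\}\ge3/16$. Together with Hoeffding's inequality, this shows that with overwhelming probability
$$|\Delta_i|\le\hat\Delta_i\le C\sqrt\ell\,|\Delta_i|+4/n\quad\text{for all } i.$$
The upper bound gives (4).

Suppose that the receiver knows the rows of $V'$ before row $i$. By triangularity, entry $(i,l)$ of $T_{\rm d}^{-1}Q^{-1}(V'-V_0)$ equals $X_{il}-a_{il}$, for a number $a_{il}$ that the receiver can compute. By (2), the integer nearest to $a_{il}$ is $X_{il}$ unless $|U_{il}+\Delta_{il}|\ge1/2$.

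The row $\Delta_i$ depends only on earlier rows of $U$. Given those rows, the mistakes in row $i$ are independent, with probabilities at most $|\Delta_{il}|$. Their expected number is at most $\sqrt n|\Delta_i|$. By Chernoff's bound, their number exceeds $2\sqrt n|\Delta_i|+z$ with probability at most $e^{-z}$. Hence there are at most $\nu_i$ mistakes, with overwhelming probability.

Take the prime larger than $n$ and than twice the bound on $|X_{il}|$. The receiver subtracts the power sums of its guess from those received. By the Vandermonde determinant, these $2\nu_i$ differences determine an error vector with at most $\nu_i$ nonzero entries. Reed–Solomon decoding finds it in polynomial time (Massey 1969). This recovers row $i$, and induction completes the proof. ∎

### S.3. Proof of Theorem 2

Write $\|\cdot\|_\star=\|\cdot\|_{(j)}$ with $j=s^{10}$. We use the elementary inequalities
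$$\|A\|\le\|A\|_\star\le\|A\|_F\le\sqrt{p/j}\,\|A\|_\star,\qquad \|BAB'\|_\star\le\|B\|\,\|A\|_\star\|B'\| .$$
Also, every singular value of $A$ after the $j$th is at most $\|A\|_\star/\sqrt j$.

Inactive machines carry total weight at most $Kpj\le Np^{-\alpha/2}$. By (3), their contribution to $H_w$ is at most $Cp^{-\alpha/4}\Sigma$. In particular, some machine is active. The ridge term in $H$ is at most $\Sigma/N$, and $\bar w\le1$. Hence

$$H\succeq\bar wH\succeq\tfrac\mu2\Sigma,\qquad \|(\bar wH)^{-1/2}H_w(\bar wH)^{-1/2}-I\|\le Cp^{-\alpha/4}. \tag{5}$$

Theorem 1 gives $\|\Sigma^{-1/2}H_k\Sigma^{-1/2}-I\|_\star\le C\ell$, since the ridge and the integer part in $m_k$ contribute $O(1)$. By convexity the same holds for $H$. Writing $\tilde A=H^{-1/2}AH^{-1/2}$, we obtain

$$\|\tilde H_k-I\|_\star\le C\ell\quad\text{for all active }k. \tag{6}$$

Put $E_k=I-L^{-1}H_kL^{-\top}$ and $T_k=L^{-1}L_k$, so that $E=\sum_kq_kE_k$.

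**Lemma 2.** *With overwhelming probability, for some $2\le\Lambda\le C\ell$ and all active $k$,*
$$-\tfrac12I\preceq E\preceq(1-\Lambda^{-1})I,\qquad\|E_k\|_\star\le\Lambda,\qquad\|T_k\|^2\le\Lambda,\qquad\|T_k-I\|_F^2\le\Lambda^3p/j .$$

*Proof.* First ignore rounding. The matrix $H^{1/2}V$ has the law of $\Phi\mathcal G$, where $\Phi=(\tilde H_1^{-1}-I)^t\tilde H_1^{-1/2}$. With this identification, Woodbury's identity gives

$$\tilde M=\tilde H_1+I-\{I+\Phi\mathcal G\mathcal G^\top\Phi/(5r\vartheta)\}^{-1}. \tag{7}$$

Let $S=(\Phi^2+\vartheta I)^{-1/2}\Phi$, so that $\|S\|\le1$. An eigenvalue $\lambda$ of $\tilde H_1$ contributes at most $C\min\{1,(2|\lambda-1|)^{2t}\}$ to $\|S\|_F^2$. By (6), the $j$ eigenvalues farthest from 1 contribute at most $C\ell^2$. The others contribute at most $Cp(C\ell^2/j)^t\le C$, because $s^{4t}\ge(p/j)^2\ge p$.

If $\|S\|\le1$ and $r\ge C\|S\|_F^2$, then $\|S(\mathcal G\mathcal G^\top/r-I)S\|\le1/2$ with probability at least $1-2e^{-cr}$ (Koltchinskii and Lounici 2017). On this event, $\Phi\mathcal G\mathcal G^\top\Phi/r\succeq(\Phi^2-\vartheta I)/2$. Then (7) gives
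$$\tilde M\succeq\tilde H_1+I-\{0.9I+\Phi^2/(10\vartheta)\}^{-1}.$$
The right side is a function of $\tilde H_1$. At an eigenvalue $\lambda\ge0.8$, it is at least $0.8-1/9$. At $\lambda<0.8$, the corresponding eigenvalue of $\Phi^2$ is at least $16^{-t}=30\vartheta$, so the right side is at least $1-1/3.9$. Hence $\tilde M\succeq0.68I$. The correction added to $\tilde H_1$ in (7) has rank at most $r$ and norm at most 1, so $\|\tilde M-I\|_\star\le C\ell$.

Step 1 involves boundedly many matrix products and inverses, all of norm $e^{O(\ell)}$ with overwhelming probability. Rounding to $C\ell$ bits therefore changes $\tilde M$ by at most $1/N$ in Frobenius norm. Moreover, $M\preceq LL^\top\preceq(1+3/p)M$. It follows that
$$\tfrac23H\preceq LL^\top\preceq C\ell H,\qquad \|H^{-1/2}(LL^\top-H_k)H^{-1/2}\|_\star\le C\ell .$$
These give the first two claims.

Let $A=T_kT_k^\top$. It differs from $I-E_k$ by at most 1 in Frobenius norm, so $\|A-I\|_\star\le C\ell$. This gives the third claim. The ridge ensures $A\succeq e^{-C\ell}I$. Since $T_k$ is triangular and $z\ge1+\log z$,
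$$\|T_k-I\|_F^2=\operatorname{tr}A-2\operatorname{tr}T_k+p\le\operatorname{tr}A-p-\log\det A\le C\ell\,\|A-I\|_F^2\le C\ell^3p/j .$$
Here we used $\lambda-1-\log\lambda\le C\ell(\lambda-1)^2$ for $\lambda\ge e^{-C\ell}$. ∎

Condition on Step 1 and the event of Lemma 2. All matrices in Step 2, and the inverses of the triangular ones, have norm $e^{O(\ell)}$, so Lemma 1 applies. We analyze the process in which every transmission is decoded correctly. It agrees with the actual process with overwhelming probability.

**The probes.** By Lemma 1, the $n$ columns evolve independently and with the same law. A single column obeys
$$y^a=Ez^{a-1}-\tau_{a+2}\sum_kq_kT_ku_{a,k},\qquad z^a=y^a+\tau_au_a .$$
Here $z^0$, $u_{a,k}$ and $u_a$ are independent vectors of independent centered uniform entries, each with covariance $I/12$. The noise added at stage $a$ has covariance at most $\tau_a^2I$. Therefore $\operatorname{Cov}(z^a)\preceq\sum_{b=0}^a\tau_b^2E^{2(a-b)}$.

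Let $A$ be the part of $E^2$ on its $j$ leading eigenvectors, so that $\operatorname{tr}A\le\Lambda^2$. Since $\|E\|\le1$, we have $E^{2i}\preceq A+(\Lambda^2/j)^iI$ for $i\ge1$. Summing two geometric series gives
$$\operatorname{Cov}(z^a)\preceq2A+2\tau_a^2I .$$
If $\|B\|_\star\le\Lambda$, it follows that $\mathbb E|Bz^a|^2\le2\Lambda^4(1+\tau_a^2p/j)$. By the definition of $t$,

$$\mathbb E|Bz^a|^2\le4\Lambda^4\tau_a^2\,p/j\quad(a<t),\qquad\mathbb E|Bz^t|^2\le4\Lambda^4 . \tag{8}$$

These bounds apply to $B=E_k$ and to $B=E$.

**Communication.** In a transmission to the center, $T=T_k$ and $Q^{-1}(V-V_0)=-E_kZ^{a-1}/\tau_{a+2}$. By (8), a column of this matrix has expected squared norm at most $4\Lambda^4s^6p/j$.

In a transmission from the center, $T=T_k^\top$, and $Q^{-1}(V-V_0)$ is either zero or $T_k^\top Y^a/\tau_a$. A column then has expected squared norm at most $\Lambda(4\Lambda^4s^2p/j+\Lambda p/s^4)$.

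In both directions, a column of $(T-T_{\rm d})U$ has expected squared norm at most $\Lambda^3p/j$. Since $j=s^{10}$, we obtain $\mathbb E\|T_{\rm d}\Delta\|_F^2\le C\Lambda^5np/s^4$. Each entry of $T_{\rm d}\Delta$ is a linear form in independent centered uniform variables. By Hoeffding's inequality, $\|T_{\rm d}\Delta\|_F^2\le C\ell\Lambda^5np/s^4$ with overwhelming probability.

At most $4\Lambda^3p/j$ rows have $T_{ii}<1/2$. Bound each of their terms in (4) by $n$, and apply Cauchy–Schwarz to the others. Since $n=Js$,
$$\sum_i\min\{n,\sqrt n|\Delta_i|\}\le4n\Lambda^3p/j+2\sqrt{np}\,\|T_{\rm d}\Delta\|_F\le\ell^Cp/s\le p .$$
Thus each transmission costs at most $Cp\ell^2$ bits. We abort if this budget is exceeded.

The $s\times s$ matrices cost $CJ^2s^2\ell\le p$ bits per machine. One repetition of Steps 2 and 3 therefore takes $O(t)$ rounds and $Cp\ell^2$ bits per machine, and there are at most $C\ell$ repetitions. Step 1 takes $O(t)$ rounds and $Crp\ell$ bits per machine. This proves the stated bounds on rounds and bits. All local work is linear algebra or Reed–Solomon decoding.

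**Accuracy.** Consider one repetition and condition on $v$, which is independent of the current probes. Put
$$F=E^{t+1},\qquad\hat F_b=\tfrac{12}{s}\,EZ^t_b(Z^0_b)^\top .$$
The matrices $\hat F_b$ are independent. They have mean $F$, because $\mathbb E(z^t\mid z^0)=E^tz^0$ and $\operatorname{Cov}(z^0)=I/12$.

A vector $z$ that is linear in independent centered uniform variables satisfies $\mathbb E|z|^4\le3(\mathbb E|z|^2)^2$. By Cauchy–Schwarz and (8), for every fixed vector $h$,
$$\mathbb E|(\hat F_b-F)h|^2\le\frac{144}{s}\,\mathbb E\big[|Ez^t|^2(h^\top z^0)^2\big]\le\chi|h|^2,\qquad\chi=\frac{144\Lambda^4}{s}.$$

Let $v_0=v$ and $v_b=\hat F_bv_{b-1}$. Induction shows that $v_b=EZ_b^tc_b$. The last parenthesis in Step 3 is therefore $\sum_{b=0}^Jv_b$. Since $\|F\|\le1$, independence and unbiasedness give
$$\mathbb E|v_b|^2\le(1+\chi)\mathbb E|v_{b-1}|^2,\qquad \mathbb E|v_b-F^bv|^2\le\mathbb E|v_{b-1}-F^{b-1}v|^2+\chi\,\mathbb E|v_{b-1}|^2 .$$
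As $J\chi\le1$, we get $\mathbb E|v_b-F^bv|^2\le3J\chi|v|^2$ for $b\le J$.

Choose $J\ge\Lambda\log p$, so that $\sum_{b>J}\|F\|^b\le\Lambda/p$. Since $(I-E)^{-1}=(I+\dots+E^t)(I-F)^{-1}$,

$$\Big\{\mathbb E\Big|(I+\dots+E^t)\sum_{b=0}^Jv_b-(I-E)^{-1}v\Big|^2\Big\}^{1/2}\le C\ell^5s^{-1/2}|v| . \tag{9}$$

Rounding does not change this bound. Each $\mathcal C_b$ has norm $e^{O(\ell)}$ and is known to $CJ\ell$ bits, so every $c_b$ has error at most $e^{-C'\ell}|v|$, with $C'$ as large as we wish. An explicit product has error at most $e^{-C'\ell}$ times the norm of its input. The inputs in the update have root mean square norm at most $p^{O(1)}|v|$.

Let $h=H_w^{-1}g-u$ be the error before the update and $h'$ the error after it. In exact arithmetic, $|v|\le C\|h\|_H$ and $L^{-\top}(I-E)^{-1}v=(\bar wH)^{-1}H_wh$. Also $\|L^{-\top}z\|_H^2\le\frac32|z|^2$ for all $z$. Combining (5) and (9), and allowing for the rounding of $H_wu$,
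$$(\mathbb E\|h'\|_H^2)^{1/2}\le s^{-1/4}\|h\|_H+N^{-20}\|H_w^{-1}g\|_H .$$
After $C\log(1/\varepsilon)/\log p$ repetitions, the root mean square relative error is at most $\varepsilon^3$. The norms $\|\cdot\|_H$ and $\|\cdot\|_\Sigma$ agree within a factor $C\sqrt\ell$. By Markov's inequality, the relative error in $\|\cdot\|_\Sigma$ exceeds $\varepsilon$ with probability at most $C\ell\varepsilon^4\le\varepsilon/2$. The events excluded earlier have total probability at most $\varepsilon/2$. ∎

### S.4. Proof of Theorem 3

**A single fit.** Consider a logistic objective $f$ with fixed weights $w\in[0,1]^N$. Suppose that its minimizer satisfies $\|\hat\theta\|_\Sigma\le D$ and $\nabla^2f(\hat\theta)\succeq\mu\Sigma$. Gradients and loss values are transmitted with $C\ell$ bits per entry.

We have $0\le\phi''\le1$ and $|\phi'''|\le1$. Take $v_i=\min\{1,|x_i^\top(\theta-\theta')|\}$. By Cauchy–Schwarz and (3) with unit weights, $\bar v\le C\|\theta-\theta'\|_\Sigma$. A second use of (3) gives

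$$\big\|\Sigma^{-1/2}\{\nabla^2f(\theta)-\nabla^2f(\theta')\}\Sigma^{-1/2}\big\|\le C(\|\theta-\theta'\|_\Sigma+p^{-\alpha})^{1/2}. \tag{10}$$

Hence $\nabla^2f\succeq\mu\Sigma/2$ on a ball of constant radius $\rho$ around $\hat\theta$. By convexity,

$$f(\theta)-f(\hat\theta)\ge\tfrac\mu4\min\{\|\theta-\hat\theta\|_\Sigma,\rho\}^2 . \tag{11}$$

Start at zero and iterate $\theta\leftarrow\theta-H_w^{-1}\nabla f(\theta)$. We have $\nabla^2f\preceq H_w$ and $\mu\Sigma\preceq H_w\preceq C\Sigma$, so this is gradient descent with unit step in the metric $H_w$. After $i$ exact steps, the excess loss is at most $CD^2/i$. The iteration is nonexpansive in that metric, so solving each system by Theorem 2 with $\varepsilon=1/p$ adds $O(1/p)$ per step. By (11), a constant number of steps reaches any prescribed constant distance from $\hat\theta$.

Now take Newton steps, again with $\varepsilon=1/p$. Each Hessian has the form (1) and dominates $\mu\Sigma/2$. By (10), the errors $\rho_i=\|\theta_i-\hat\theta\|_\Sigma$ satisfy
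$$\rho_{i+1}\le C(\rho_i^{1/2}+p^{-\alpha/2})\rho_i+N^{-5}.$$
Thus $O(\log\log p)$ steps give error $p^{-c}$. From any error $p^{-c}$, a further $O(\log N/\log p)$ steps give error $N^{-3}$. Each step takes $O(1)$ rounds. There are at most $C\ell$ solves, so all succeed with probability tending to one.

Suppose next that the center knows a subspace of bounded dimension $q$ that passes within $Cp^{-\alpha/4}$ of $\hat\theta$. It obtains the restriction of $H_w$ to that subspace by explicit products. This determines a $Cp^{-1/q}$-net, with at most $p$ points, of the ball $\|\theta\|_{H_w}\le CD$ in the subspace. The machines report their losses on the net. The best point has excess loss at most $C(p^{-1/q}+p^{-\alpha/4})^2$, so by (11) its error is at most $p^{-c}$. This replaces the $O(\log\log p)$ steps by $O(1)$ rounds.

**The propensity model.** Apply this procedure to $G$. If $d>\sqrt p$, use Theorem 2 in dimension $d$ with $\varepsilon=1/d$, noting that $\log d\ge\frac12\log p$. If $d\le\sqrt p$, transmit the $d\times d$ Hessians directly. In that case, the proof of Theorem 1 restricted to $m\ge p$ still gives (3) for $W$ with probability $1-e^{-p}$. If $d$ is bounded, use the net on all of $\mathbb R^d$. In each case we obtain $\tilde\gamma$ with $\|\tilde\gamma-\hat\gamma\|_{\Sigma_W}\le N^{-3}$.

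**The outcome model.** By (3), $\max_i|W_i^\top(\tilde\gamma-\hat\gamma)|\le CN^{-5/2}$. The weights are 1-Lipschitz in $W_i^\top\gamma$, so $|w_i(\tilde\gamma)-w_i(\hat\gamma)|\le CN^{-5/2}\delta_i$. By Cauchy–Schwarz and Assumption 3, the standardized gradient and Hessian at $\hat\theta$ change by $O(N^{-2})$. By (10), which is trivial for the squared loss, $f(\cdot,\tilde\gamma)$ has a minimizer within $CN^{-2}$ of $\hat\theta$. That minimizer satisfies the conditions of the single fit with slightly weaker constants.

For the squared loss, one application of Theorem 2 with $\varepsilon=N^{-2}$ finishes the proof. For the logistic loss, use the single-fit procedure. In case (b), first compute the least squares fit, which is within $CN^{-2}$ of $\hat\theta_{LS}$ by the same argument. Then use the net on the span of that fit and $e_1$. ∎

### S.5. Proofs of Theorem 4 and Corollary 1

**The laws.** Let $h=\lfloor p/(R+2)\rfloor$. The condition on $B$ gives $h\ge16R\sqrt B\ge16$. Form blocks $0,\dots,R+1$ of $h$ coordinates each. Draw independent Haar rotations $O_1,\dots,O_{R+1}\in SO(h)$.

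Let $A_{\rm odd}$ be the symmetric $p\times p$ matrix with $O_a$ in block $(a,a-1)$ and $O_a^\top$ in block $(a-1,a)$ for odd $a$, and zeros elsewhere. Define $A_{\rm even}$ in the same way. Both have norm at most 1. Put $\beta=p^{-1/2}$. Each record is of one of two equally likely types:

- *Odd type:* $x\sim N(0,I-\beta A_{\rm odd})$ and $y=0$.
- *Even type:* $x\sim N(0,I-\beta A_{\rm even})$ and $y=e_1^\top x$.

Divide the machines into two groups, one for each type. Store each record on a uniformly chosen machine of its group.

For fixed rotations, $\Sigma=I-\frac\beta2(A_{\rm odd}+A_{\rm even})$ has spectrum in $[\frac12,\frac32]$. Given the type, $\xi$ is Gaussian with a covariance $S$ that satisfies $\|S\|\le3$ and $\|S-I\|_F\le2$. The Hanson–Wright inequality then gives Assumption 1.

The rows of $A_{\rm even}$ in block 0 vanish, so $\mathbb Exy=e_1/2$. Let $v_0$ be the first unit vector of $\mathbb R^h$ and $v_a=O_av_{a-1}$. The Neumann series for $\Sigma^{-1}$ shows that block $R+1$ of $\theta^*$ equals $c_*v_{R+1}$, where
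$$c_*\ge\tfrac12(\beta/2)^{R+1}=\tfrac12(4p)^{-(R+1)/2}.$$

**One rotation per round.** Let $\mathcal F_0$ contain the public randomness and the types and locations of the records. Let $\mathcal F_a$ contain, in addition, the messages of the first $a$ rounds and $O_1,\dots,O_a$. The input of a group consists of its rotations, records and private randomness. The two inputs are independent given $\mathcal F_0$. They remain conditionally independent after any sequence of announcements, each determined by one input and the earlier announcements.

Let $\mathsf U$ be the uniform law on the unit sphere of $\mathbb R^h$, let $\mathsf H$ be Haar measure, and let $\mathcal W$ be the quadratic Wasserstein distance. On $SO(h)$ we use the Frobenius metric. Define
$$\omega_a^2=\mathbb E\,\mathcal W^2\big(\operatorname{law}(v_{a+1}\mid\mathcal F_a),\mathsf U\big),$$
so that $\omega_0=0$.

Fix $a<R$. Let $\mathcal F'$ consist of $\mathcal F_a$ and the messages sent in round $a+1$ by the group that owns $O_{a+2}$. Let $\mathsf P=\operatorname{law}(O_{a+2}\mid\mathcal F')$. The other group owns $O_{a+1}$. By conditional independence, $v_{a+1}$ has the same law given $\mathcal F'$ as given $\mathcal F_a$, and $O_{a+2}$ still has law $\mathsf P$ given $\mathcal F_{a+1}$.

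For a unit vector $v$, let $\psi(v)$ be the distance $\mathcal W$ between $\mathsf U$ and the law of $Ov$, where $O\sim\mathsf P$. Then $\omega_{a+1}^2=\mathbb E\psi^2(v_{a+1})$. The function $\psi$ is 1-Lipschitz, because rotations are isometries. Coupling $\mathsf P$ optimally with $\mathsf H$ gives $\int\psi^2\,d\mathsf U\le\mathcal W^2(\mathsf P,\mathsf H)/h$. Now couple $v_{a+1}$ optimally with $\mathsf U$, given $\mathcal F'$. Minkowski's inequality yields
$$\omega_{a+1}\le\omega_a+\{\mathbb E\,\mathcal W^2(\mathsf P,\mathsf H)/h\}^{1/2}.$$

The Ricci curvature of $SO(h)$ is $(h-2)/4$ (Meckes 2019). The transport inequality of Otto and Villani (2000) therefore gives $\mathcal W^2(\mathsf P,\mathsf H)\le8\,\mathrm{KL}(\mathsf P\|\mathsf H)/(h-2)$. The rotation $O_{a+2}$ is independent of $\mathcal F_0,O_1,\dots,O_a$. Hence $\mathbb E\,\mathrm{KL}(\mathsf P\|\mathsf H)$, which is its mutual information with $\mathcal F'$, is at most $B$. It follows that
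$$\omega_R\le4R\sqrt B/h\le1/4 .$$

**The error.** Let $u$ be the unit vector in the direction of block $R+1$ of $\tilde\theta$, taking $u=v_0$ if that block is zero. It is $\mathcal F_R$-measurable, so
$$\{\mathbb E(u^\top v_{R+1})^2\}^{1/2}\le\omega_R+h^{-1/2}\le1/2 .$$
If that block is within $c_*/2$ of $c_*v_{R+1}$, then $u^\top v_{R+1}\ge\sqrt3/2$. By Markov's inequality, this has probability at most $1/3$. Otherwise $\|\tilde\theta-\theta^*\|_\Sigma\ge c_*/(2\sqrt2)$. The probability bound holds on average over the rotations, and hence for some fixed choice of them. This proves Theorem 4. ∎

For Corollary 1, the upper bound is Theorem 3(a). For the lower bound, the laws above satisfy Assumption 3, since their standardized sample covariance converges to $I$ in spectral norm. They also satisfy $\mathbb E[|\xi|^2(y-x^\top\theta^*)^2]\le Cp$. Hence $\|\hat\theta-\theta^*\|_\Sigma\le C\sqrt{p/N}$ with probability at least $0.9$, uniformly in the rotations.

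A successful protocol therefore has error at most $C\sqrt{p/N}$ with probability at least $0.8$. We may assume $R\le\log N$, and then the bit budget satisfies the condition of Theorem 4. That theorem forces $(4p)^{R+2}\ge cN$. Since $R\ge1$, we conclude that $R\ge c\log N/\log p$. ∎
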